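# The Best Prior in the Worst Case for Bayesian Estimators of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a distribution P on K symbols is estimated from n independent samples by the posterior mean. In the worst case over P, the Laplace, Jeffreys and Perks priors do no better asymptotically than the empirical distribution. The minimax prior improves the second term of the risk, but it changes with n. We determine how much of the minimax improvement can be kept by a prior that does not depend on n. For fixed K, and for both the L₁ and the squared L₂ error, no prior of any form keeps more than the fraction max(K−3, 0)/(K−1) at all large n. This bound is attained by the prior that Nemenman, Shafee and Bialek designed for a different purpose, namely to be flat in entropy. We prove attainment for K ≥ 4 in L₂ and for K ≥ 22 in L₁. In these cases a mixture of symmetric Dirichlet priors is optimal if and only if it is flat in entropy near log K. We also obtain the exact second term of the minimax L₁ risk.**

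## I. Introduction

Let $P=(p_1,\dots,p_K)$ be an unknown distribution on $K\ge2$ symbols, and let $U$ be the uniform distribution. We observe an i.i.d. sample $X_1,\dots,X_n$ from $P$, with empirical distribution $\hat P_{\rm ML}$. A *prior* is a probability measure $\Pi$ on the simplex that gives positive mass to its interior, so that the posterior exists for every sample. The *Bayesian estimator* is

$$\hat P_B=\mathbb E_\Pi[P\mid X_1,\dots,X_n].\tag{1}$$

For the symmetric Dirichlet prior with parameter $a$ this is

$$\hat P_B=(1-\lambda)\hat P_{\rm ML}+\lambda U,\qquad \lambda=\frac{Ka}{n+Ka}.\tag{2}$$

Schober [1] gave worst-case $L_1$ and $L_2$ bounds for the four choices of $a$ in Table I. One of them, $a=\sqrt n/K$, is exactly minimax for the squared $L_2$ error [2]–[4]. It is also the only one that depends on $n$. Its user cannot process a new observation by Bayes' rule, because the prior has to be replaced as well.

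The motivation of [1] was the observation of Nemenman, Shafee and Bialek (NSB) [5] that fixing $a$ nearly fixes the entropy $H(P)$. Its prior mean is

$$\xi(a)=\psi(Ka+1)-\psi(a+1),$$

where $\psi$ is the digamma function, and $\xi$ increases from $0$ to $\log K$. The *NSB prior* draws $a$ at random so that $\xi(a)$ is uniform on $(0,\log K)$.

| Estimator or prior | Prior depends on $n$ | Fraction of the minimax improvement |
|---|---|---|
| Maximum likelihood | no prior | $0$ |
| Laplace, Jeffreys, Perks ($a=1,\ 1/2,\ 1/K$) | no | $0$ |
| NSB | no | $(K-3)/(K-1)$ |
| Best of all fixed priors | no | $(K-3)/(K-1)$ |
| Minimax ($a=\sqrt n/K$) | yes | $1$ |

TABLE I. Worst-case improvement over $\hat P_{\rm ML}$ as $n\to\infty$, for the squared $L_2$ error and $K\ge4$.

This raises the question of which prior, chosen once and for all, is best in the worst case, and whether it can match the minimax prior. Rows three and four of Table I give the answer. No fixed prior matches the minimax prior, and none does better than the NSB prior. Moreover, among Dirichlet mixtures, the NSB rule of making the entropy flat is forced near $\log K$ by worst-case optimality for estimating $P$.

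Earlier work treats either unrestricted estimators or particular families of priors. For fixed $K$, Kamath et al. [6] found the leading term $\sqrt{2(K-1)/(\pi n)}$ of the minimax $L_1$ risk. Han, Jiao and Weissman studied the $L_1$ risk on large alphabets [7] and the limits of Dirichlet priors for entropy estimation [8]. Random and data-driven choices of $a$ go back to Good [9] and to Fienberg and Holland [10]. Ryabko [11] constructed classes of dependent processes on which all Bayesian predictors are suboptimal.

Several of our tools come from the estimation of a normal mean. The differential inequality used below, its link with second-order minimaxity, and the special role of dimension three are due to Brown [12], Stein [13], Levit [14] and Bickel [15]. Efron and Morris [16] showed that in dimension $d$ the James–Stein rule keeps the fraction $(d-2)/d$ of the savings available under any centered isotropic normal prior. This is our constant, with $d=K-1$. The new step is to show that Bayes' rule ties together the biases at different sample sizes, however irregular the prior is. The differential inequalities for different $n$ must then hold for one vector field, and together they give Hardy's inequality.

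Unlike [1], we keep $K$ fixed. Section II states the results and derives the bound for arbitrary priors from two propositions. Section III contains the remaining proofs.

## II. Main Results

Fix $q\in\{1,2\}$ and let $\ell(z)=\sum_i|z_i|^q$, so that $\ell(\hat P-P)=L_q(\hat P,P)^q$. Let $m_1=\sqrt{2/\pi}$ and $m_2=1$ be the absolute moments of a standard normal variable. Put

$$v(P)=m_q\sum_i\big(p_i(1-p_i)\big)^{q/2},\qquad r_n(\hat P,P)=\frac{n^{q/2}\,\mathbb E\,\ell(\hat P-P)}{v(U)}.$$

The function $v$ has its unique maximum at $U$. We use the constants

$$d=K-1,\qquad h=\frac q{2d},\qquad \omega=\begin{cases}K/(2\sqrt d)&q=1,\\ 1&q=2.\end{cases}$$

The *gain* $G_n=G_n(\hat P)$ of an estimator is defined by

$$\sup_P r_n(\hat P,P)=1-\frac{q\,\omega\,G_n}{\sqrt n}.\tag{3}$$

The following result, shown in Section III-C, identifies the gain with the fraction in Table I.

**Proposition 1.** *The supremum of $G_n$ over all estimators tends to $1$. For $\hat P_{\rm ML}$, and for every symmetric Dirichlet prior with fixed $a$, we have $G_n\to0$.*

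For $q=2$ this is classical. For $q=1$ it refines [6] to

$$\inf_{\hat P}\sup_P\mathbb E L_1(\hat P,P)=\sqrt{\frac{2(K-1)}{\pi n}}-\frac{K+o(1)}{\sqrt{2\pi}\,n}.$$

The gain is decided at distance of order $n^{-1/4}$ from $U$. Let $\mathcal T=\{z\in\mathbb R^K:\sum z_i=0\}$, with Euclidean norm $|\cdot|$. Gradients, divergences and Lebesgue measure refer to this $d$-dimensional space. We describe $P$ by the coordinates

$$x=\sqrt K\,(P-U),\qquad y=n^{1/4}x,$$

and write $\hat x,\hat y$ for the coordinates of $\hat P_{\rm ML}$. For an estimator $\hat P$ define

$$\beta_n=\sqrt K\,n^{3/4}(\hat P-\hat P_{\rm ML}),\qquad b_n(y)=\mathbb E_y\,\beta_n .$$

Thus $b_n$ is the rescaled bias. Limits of vector fields and differential inequalities are meant in the sense of distributions. Let $\Theta_n(t)=\min(t^2,n^{1/4}t)$.

The next proposition applies to all estimators.

**Proposition 2.** *Suppose that $\liminf G_n\ge G\in\mathbb R$ along a sequence of sample sizes. Then $G\le1$, and along this sequence*

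$$\int_B\mathbb E_y\,\Theta_n(|\beta_n|)\,dy=O(1)\tag{4}$$

*for every ball $B\subset\mathcal T$. Along a subsequence, $b_n$ converges to a locally square integrable field $b$ with*

$$|b|^2+2\operatorname{div}b\le\omega^2|y|^2-2\omega dG.\tag{5}$$

Bayesian estimators obey a further constraint: $n$ times the bias hardly changes when $n$ is multiplied by a constant.

**Proposition 3.** *Consider the Bayesian estimator of a fixed prior. Let $n,n'\to\infty$ with $\tau_n=n'/n\to\tau\in(0,\infty)$. Suppose that $G_m\ge0$ for all $m$ between $n$ and $n'$, endpoints included. Then*

$$\tau_n^{1/4}\,b_{n'}(\tau_n^{1/4}\,\cdot\,)-b_n\to0 .$$

These are proved in Sections III-A and III-B. Together they bound the gain of every prior by

$$G^*=\frac{\max(K-3,0)}{K-1}.$$

**Theorem 1.** *Let $K\ge2$ and $q\in\{1,2\}$. For every prior and every $G>G^*$ there is an $M<\infty$ such that each interval $[m,Mm]$, $m\in\mathbb N$, contains an $n$ with $G_n(\hat P_B)<G$. In particular,*

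$$\liminf_{n\to\infty}G_n(\hat P_B)\le G^*.$$

*Proof:* Otherwise there are integers $n_j\to\infty$ such that $G_m\ge G$ for all $m\in[n_j/j,\,jn_j]$. By Proposition 2 we may assume $b_{n_j}\to b$. Fix $\tau>0$ and let $n'_j=\lfloor\tau n_j\rfloor$. Proposition 3 gives $b_{n'_j}\to\tau^{-1/4}b(\tau^{-1/4}\,\cdot\,)$, and this limit satisfies (5). After rescaling,

$$\nu:=|b|^2+2\operatorname{div}b\le\tau\omega^2|y|^2-2\sqrt\tau\,\omega dG\qquad\text{for every }\tau>0.$$

A nonnegative distribution is a measure, so $\nu$ is a signed Radon measure. For finitely many values of $\tau$, partitioning $\mathcal T$ shows that $\nu$ is bounded by the pointwise minimum of the right-hand sides. The infimum over all rational $\tau>0$ is $-d^2G^2/|y|^2$. Let $f$ be smooth with compact support. By monotone convergence and completion of the square,

$$d^2G^2\int\frac{f^2}{|y|^2}\,dy\le-\int f^2\,d\nu=4\int|\nabla f|^2dy-\int|fb-2\nabla f|^2dy.\tag{6}$$

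If $d\le2$, the left side is infinite when $f(0)\ne0$, a contradiction.

If $d\ge3$, take

$$f(y)=|y|^{-(d-2)/2}\,\chi(L^{-1}\log|y|),$$

where $\chi$ is smooth, has compact support and equals $1$ on $[-1,1]$. Substituting $t=\log|y|$ shows that $\int f^2/|y|^2$ is proportional to $L$, and that

$$4\int|\nabla f|^2dy=(d-2)^2\int\frac{f^2}{|y|^2}\,dy+O(1/L).\tag{7}$$

Letting $L\to\infty$ in (6) gives $dG\le d-2$, again a contradiction. ∎

Call a prior *optimal* if $\liminf G_n(\hat P_B)=G^*$. By Proposition 1, the Laplace, Jeffreys and Perks priors are optimal exactly when $K\le3$.

For larger $K$, consider mixtures of symmetric Dirichlet priors, in which $a$ has an arbitrary law on $(0,\infty)$. Call such a mixture *flat* if

$$\lim_{\epsilon\downarrow0}\frac{\Pr[\log K-\xi(a)\le c\epsilon]}{\Pr[\log K-\xi(a)\le\epsilon]}=c\qquad\text{for all }c>0.\tag{8}$$

The NSB prior is flat by definition. Since $\log K-\xi(a)\sim d/(2Ka)$, condition (8) says that $\Pr[a>t]$ is regularly varying with index $-1$.

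**Theorem 2.** *Let $q=2$ and $K\ge4$, or let $q=1$ and $K\ge22$. Every flat mixture satisfies $G_n(\hat P_B)\to G^*$. In particular the NSB prior is optimal among all priors, and in the respective cases*

$$\sup_P\mathbb E L_2(\hat P_B,P)^2=\frac{K-1}{Kn}-\frac{2(K-3)+o(1)}{K\,n^{3/2}},$$

$$\sup_P\mathbb E L_1(\hat P_B,P)=\sqrt{\frac{2(K-1)}{\pi n}}-\frac{K-3}{K-1}\cdot\frac{K+o(1)}{\sqrt{2\pi}\,n}.$$

The proof is in Section III-E. To see why entropy enters, note that $\log K-H(P)\approx|x|^2/2$ near $U$. A radial prior under which $|x|^2$ is flat has density proportional to $|x|^{2-d}$. This is Stein's harmonic prior [13], and its square root is the extremal profile in (7).

Theorem 2 has a converse.

**Theorem 3.** *Let $K\ge4$ and $q\in\{1,2\}$. For every optimal prior,*

$$b_n(y)\to-(K-3)\,y/|y|^2.\tag{9}$$

*If an optimal prior is a mixture of symmetric Dirichlet priors, then it is flat.*

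*Proof:* By Proposition 2, every subsequence of $(b_n)$ has a convergent subsequence. Its limit $b$ satisfies (6) with $dG=d-2$, by the argument above. Then (7) gives $\int|fb-2\nabla f|^2=O(1/L)$. On any fixed annulus, $f=|y|^{-(d-2)/2}$ for large $L$. Hence $b=2\nabla f/f$ there, which is (9). The second assertion is deduced from (9) in Section III-F. ∎

One case is left open. For $q=1$ and $4\le K\le21$ we do not prove that $G^*$ is attained. The only missing step is the Gaussian inequality of Lemma 5 for those $K$.

## III. Proofs

Section III-A treats arbitrary estimators and Section III-B arbitrary priors. Section III-C expands the risk of smooth estimators. Sections III-D to III-F treat Dirichlet mixtures. Constants $c,C>0$ may depend on fixed objects, such as $K$, the prior or a ball, but not on $n$.

Let $Z_n=\sqrt n(\hat x-x)$, and let $Z$ be standard normal on $\mathcal T$, so that each $Z_i$ has variance $d/K$. By Hoeffding's inequality $Z_n$ is uniformly sub-Gaussian. It converges to $Z$ in law when $P\to U$. Direct calculation gives

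$$r_n(\hat P,P)=\frac{\mathbb E\,\ell\big(\sqrt{Kn}(\hat P-P)\big)}{\mathbb E\,\ell(Z)},\qquad \frac{v(P)}{v(U)}=1-h\omega^2|x|^2+O(|x|^3).\tag{10}$$

We also use that a Beta$(\alpha,\alpha')$ variable is sub-Gaussian with variance proxy $1/(4(\alpha+\alpha'+1))$ [17].

### A. Proof of Proposition 2

For a standard normal variable $N$, let $\Phi(z)=\mathbb E|N-z|^q-m_q$. Then $\Phi(z)\sim qm_qz^2/2$ as $z\to0$, and $\Phi(z)\ge c\min(z^2,|z|)$ for all $z$.

**Lemma 1.** *Let $Y$ be a Beta variable with both parameters in $[cn,Cn]$, standardized to mean $0$ and variance $1$. Uniformly in $z\in\mathbb R$,*

$$\mathbb E|Y-z|^q\ge m_q+\big(1-O(n^{-1/4})\big)\Phi(z)-O(n^{-3/4}).$$

*Proof:* For $q=2$ the left side equals $m_2+\Phi(z)$.

Let $q=1$ and let $\phi$ be the standard normal density. Apply Taylor's formula to the log-density of $Y$ on $|t|\le\log n$, and use the sub-Gaussian tail outside. The density is then

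$$\phi(t)\big(1+n^{-1/2}(c_1t+c_3t^3)\big)+e(t),$$

where $c_1,c_3$ are bounded and $\int(1+|t|)|e(t)|\,dt=O(1/n)$. The odd term contributes nothing to $\mathbb E|Y|$. Since $\big||t-z|-|t|\big|\le|z|$, we get

$$\mathbb E|Y-z|=m_1+\Phi(z)+O(|z|/\sqrt n+1/n).$$

Finally, $|z|/\sqrt n\le n^{-1/4}\min(z^2,|z|)+n^{-3/4}$. ∎

*Proof of Proposition 2:* Fix $y_0\in\mathcal T$ and $\sigma>0$. Draw $P$ from the Dirichlet law with total parameter $A=\sigma\sqrt n$ whose mean has coordinate $y_0$. Expectations without a subscript refer to the joint law of $P$ and the sample.

By Stirling's formula, the density $w_n$ of $y$ converges locally uniformly to the density $w$ of $N(y_0,I/\sigma)$. Both $y$ and $\hat y=y+n^{-1/4}Z_n$ are uniformly sub-Gaussian. Thus the event $\mathcal E=\{|\hat y|\le n^{1/10}\}$ fails with probability smaller than any power of $1/n$. All quantities below are polynomially bounded, so its complement is negligible.

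The posterior mean $P^*$ satisfies

$$\beta_n^*:=\sqrt K\,n^{3/4}(P^*-\hat P_{\rm ML})=-\frac{\sqrt n\,A}{n+A}(\hat y-y_0).$$

Hence $\beta_n^*$ has bounded moments, and $\beta^*_n+\sigma(y-y_0)\to0$ in mean square.

Under the posterior, $p_i$ is Beta with variance $p_i^*(1-p_i^*)/(n+A+1)$. Put $e=\beta_n-\beta_n^*$. On $\mathcal E$, the difference $\hat p_i-p_i^*$ amounts to $(1+o(1))n^{-1/4}\sqrt{K/d}\,e_i$ posterior standard deviations. By Lemma 1, the normalized posterior loss on $\mathcal E$ is at least

$$\Big(\frac n{n+A+1}\Big)^{q/2}\frac{v(P^*)}{v(U)}+\frac h{\sqrt n}\Psi_n-O(n^{-3/4}).$$

Here $\Psi_n\ge c\,\Theta_n(|e|)$ always, and $\Psi_n\ge(1-o(1))|e|^2$ when $|e|\le2n^{1/8}$.

By (10) and $q/2=hd$, the first term has expectation

$$1-\frac h{\sqrt n}\Big(d\sigma+\omega^2\int|y|^2w+o(1)\Big).$$

The average risk is at most the supremum in (3). Writing $V(y)=\omega^2|y|^2-2\omega dG$, we obtain

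$$\limsup\mathbb E[\Psi_n;\mathcal E]\le d\sigma+\int Vw.\tag{11}$$

For $y_0=0$ and $\sigma=\omega$ the right side is $2\omega d(1-G)$, so $G\le1$. Next, $\Theta_n(s+t)\le4\Theta_n(s)+4t^2$. Thus (11) gives $\mathbb E\,\Theta_n(|\beta_n|)=O(1)$, which implies (4).

Let $\beta_n'$ equal $\beta_n$ if $|\beta_n|\le n^{1/8}$, and $0$ otherwise. The last bound shows that $\Pr[\beta'_n\ne\beta_n]\to0$ and $\mathbb E|\beta_n-\beta_n'|\to0$. Since $\beta^*_n$ has bounded fourth moment, (11) yields

$$\limsup\mathbb E\big|\beta_n'+\sigma(y-y_0)\big|^2\le d\sigma+\int Vw .$$

The fields $\mathbb E_y\beta_n'$ do not depend on $y_0$ or $\sigma$. By Jensen's inequality they are bounded in $L^2$ on every ball. Choose a subsequence along which they converge weakly to some $b$ on every ball. Then $b_n\to b$ as well. By weak lower semicontinuity,

$$\int|b+\sigma(y-y_0)|^2w\le d\sigma+\int Vw$$

for all $y_0$ and $\sigma$. In particular, $b$ is square integrable against all these Gaussian densities. Since $\nabla w=-\sigma(y-y_0)w$, expanding the square gives

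$$\int\big(|b|^2w-2b\cdot\nabla w\big)\le\int Vw.$$

Integrate over $y_0$ against a smooth, compactly supported $\varphi\ge0$. This replaces $w$ by the convolution of $\varphi$ with $N(0,I/\sigma)$. For $\sigma\ge1$, the convolution and its gradient are bounded by $Ce^{-|y|^2/4}$. Letting $\sigma\to\infty$ and using dominated convergence gives (5). ∎

### B. Proof of Proposition 3

*The prior has full support.* Suppose that an interior point $P$ lies outside the support. Let $P'$ maximize $\sum p_i\log z_i$ over $z$ in the support. For small $\epsilon>0$, the point $P''=(1-\epsilon)P+\epsilon P'$ is still outside the support, and $P'$ is the unique maximizer of $\sum p_i''\log z_i$ there. Under $P''$ the posterior therefore concentrates at $P'$, by the law of large numbers (cf. [18]). The risk at $P''$ has a positive limit, so $G_m\to-\infty$, contrary to assumption.

*The estimator is close to $\hat P_{\rm ML}$.* Write $\delta_m=\hat P_B-\hat P_{\rm ML}$ at sample size $m$. Full support implies

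$$\max|\delta_m|\to0,\tag{12}$$

where the maximum is over all samples (cf. [19]). Indeed, the points $(1-\epsilon)\hat P_{\rm ML}+\epsilon Q$, with $Q$ in the simplex, have prior mass at least some $c_\epsilon>0$. Their likelihood is at least $(1-\epsilon)^m$ times the maximum. By Pinsker's inequality, points at $L_1$ distance at least $\eta$ from $\hat P_{\rm ML}$ have likelihood at most $e^{-m\eta^2/2}$ times the maximum. Taking $\epsilon$ small in terms of $\eta$ proves (12).

From now on let $P=U+y/(\sqrt K n^{1/4})$, with $y$ in a fixed ball $B$, and let $m$ range between $n$ and $n'$. Uniformly in $m$,

$$\int_B\mathbb E|\delta_m|\,dy=O(m^{-3/4}),\qquad \int_B\mathbb E|\delta_m|^2dy=o(1/m).\tag{13}$$

The first bound follows from (4). For the second, the event $|\beta_m|\le m^{1/4}$ contributes $O(m^{-3/2})$. On its complement, $|\delta_m|^2\le m^{-1}\Theta_m(|\beta_m|)\max|\delta_m|$, and (4) and (12) apply.

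*The bias is nearly a gradient.* Let $D_m(P)$ be the Kullback–Leibler divergence of $P^{\otimes m}$ from the marginal law of $(X_1,\dots,X_m)$ under $\Pi$. The Bayesian estimator at sample size $m$ is the conditional law of $X_{m+1}$ under this marginal. This gives two identities, the second for any direction $z\in\mathcal T$:

$$D_{m+1}-D_m=\sum_ip_i\,\mathbb E\log\frac{p_i}{\hat p_{B,i}},\qquad \partial_zD_{m+1}=(m+1)\sum_iz_i\,\mathbb E\log\frac{p_i}{\hat p_{B,i}}.\tag{14}$$

The first is the chain rule. For the second, a symmetric function $F$ of $m+1$ observations satisfies

$$\partial_z\mathbb EF=(m+1)\sum_iz_i\,\mathbb EF(X_1,\dots,X_m,i).$$

Apply this to the logarithm of the marginal probability and use $\sum z_i=0$.

By (12), all $\hat p_{B,i}$ exceed $1/(2K)$ outside an event of probability $O(e^{-cm})$. For every sample,

$$\hat p_{B,i}\ge\Pi\big(\min\nolimits_j p_j\ge1/(2K)\big)\,(2K)^{-m-1}.$$

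So the exceptional event makes an exponentially small contribution to (14), and we may expand the logarithms.

The first identity becomes

$$D_{m+1}-D_m=\sum_i\frac{\mathbb E(\hat p_{B,i}-p_i)^2}{2p_i}+O\big(m^{-3/2}+\mathbb E|\delta_m|^2\big).$$

By (13) and the Cauchy–Schwarz inequality, this equals $d/(2m)+o(1/m)$ in $L^1(B)$. Summing over $m$ gives

$$D_{n'+1}-D_{n+1}=\text{const}_n+o(1)\quad\text{in }L^1(B).\tag{15}$$

In the second identity we expand to first order and use $1/p_i=K+O(n^{-1/4})$. By (13),

$$\partial_zD_{m+1}=-mK\,z\cdot\mathbb E\delta_m+O(|z|)\quad\text{in }L^1(B).$$

In the variable $y$ this reads

$$\nabla_yD_{m+1}=-\sqrt K\,m\,n^{-1/4}\,\mathbb E\delta_m+O(n^{-1/4}).$$

The leading term is $-b_n(y)$ for $m=n$, and it is $-\tau_n^{1/4}b_{n'}(\tau_n^{1/4}y)$ for $m=n'$. By (15) and integration by parts, the difference of the two gradients tends to zero against every test field. ∎

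### C. A Risk Expansion and Proof of Proposition 1

To bound a worst-case risk, it suffices to consider an arbitrary sequence $P=P_n$, and we may pass to subsequences. Suppose that $P_n\to P_\infty\ne U$ and that $\sqrt n(\hat P-\hat P_{\rm ML})\to0$ in mean square. Then

$$r_n(\hat P,P_n)\to v(P_\infty)/v(U)<1.\tag{16}$$

This follows from the central limit theorem, and from the variance bound for coordinates tending to $0$ or $1$. The next lemma treats $P_n\to U$.

**Lemma 2.** *Let $P_n\to U$ and $\epsilon=\epsilon_n\to0$. Suppose that*

$$\sqrt{Kn}\,(\hat P-\hat P_{\rm ML})=\epsilon z+\epsilon^2JZ_n+e_n,\qquad \mathbb E|e_n|^2=o(\epsilon^4),$$

*where $z=z_n\in\mathcal T$ and the linear maps $J=J_n$ of $\mathcal T$ are nonrandom and bounded. Then*

$$r_n=1-(1+o(1))h\omega^2|x|^2+h\epsilon^2\big(|z|^2+2\operatorname{tr}J\big)+o(\epsilon^2+n^{-1/2}).$$

*Proof:* For $q=2$, expand the square in (10) and use $\mathbb EZ_n=0$.

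Let $q=1$ and $s=\sqrt{d/K}$. Removing $e_n$ changes the risk by $o(\epsilon^2)$. For a binomial variable $N$, de Moivre's formula [20] states

$$\mathbb E|N-np|=2j(1-p)\Pr[N=j],\qquad j=\lfloor np\rfloor+1.$$

With Stirling's formula this gives $r_n(\hat P_{\rm ML},P)=v(P)/v(U)+O(1/n)$ near $U$.

By the Berry–Esseen theorem,

$$\mathbb E|Z_{n,i}+\epsilon z_i|-\mathbb E|Z_{n,i}|=\int_0^{\epsilon z_i}\big(1-2\Pr[Z_{n,i}<-t]\big)dt=\frac{m_1\epsilon^2z_i^2}{2s}+o(\epsilon^2)+O\Big(\frac\epsilon{\sqrt n}\Big).$$

Now add $t_i=\epsilon^2(JZ_n)_i$. This changes the absolute value by $t_i\operatorname{sgn}Z_{n,i}$, unless $|Z_{n,i}|\le\epsilon|z_i|+|t_i|$. That event has probability $o(1)$, and the error on it is at most $2|t_i|$. By the central limit theorem and uniform integrability, the expected change summed over $i$ is

$$\epsilon^2\sum_i\mathbb E\big[(JZ)_i\operatorname{sgn}Z_i\big]+o(\epsilon^2)=\epsilon^2\,\frac{m_1}s\operatorname{tr}J+o(\epsilon^2).$$

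Dividing by $\mathbb E\ell(Z)=Ksm_1$ gives the claim. ∎

*Proof of Proposition 1:* For $\hat P_{\rm ML}$ and for fixed $a$, (16) applies, and so does Lemma 2 with $\epsilon=n^{-1/4}$, $z=0$ and $J=0$. Hence $G_n\to0$. By Proposition 2, $\limsup G_n\le1$ for any estimators.

For the reverse bound, fix $0<\omega'<\omega$. Take a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $b(y)=-\omega'y\,\chi(|y|/R)$, and use the estimator with $\beta_n=b(\hat y)$. It satisfies (16). Lemma 2, with $\epsilon=n^{-1/4}$, $z=b(y)$ and $J=\nabla b(y)$, gives

$$r_n=1+\frac h{\sqrt n}\Big(|b|^2+2\operatorname{div}b-(1+o(1))\omega^2|y|^2+o(1)\Big).$$

For $|y|\le R$ the bracket is at most $-2\omega'd+o(1)$. The same holds for $|y|>R$ if $R$ is large, because $|b|\le\omega'|y|$ and $\operatorname{div}b$ is bounded independently of $R$. Thus $\liminf G_n\ge\omega'/\omega$. Let $\omega'\uparrow\omega$. ∎

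### D. Mixtures of Dirichlet Priors

Let $\rho$ be the prior law of $A=Ka$, and let $\lambda=A/(n+A)$. The Bayesian estimator is (2) with $\lambda$ replaced by its posterior mean $\bar\lambda(\hat x)$.

**Lemma 3.** *For $|x|\le1/(2\sqrt K)$, the posterior of $A$ given $\hat x=x$ is proportional to $L_n(A)e^{-Q_n(A,x)}\rho(dA)$. Here $L_n\le C\lambda^{d/2}$, and $L_n\sim\lambda^{d/2}$ as $A\to\infty$, uniformly in $n$. The function $Q_n$ is smooth in $x$, vanishes at $x=0$, and satisfies*

$$\nabla_xQ_n=n\lambda\big(x+O(|x|^2+|x|/n)\big)\tag{17}$$

*uniformly in $A$.*

*Proof:* The symbol counts are $k_i=n/K+nx_i/\sqrt K$, and the likelihood is

$$\frac{\Gamma(A)}{\Gamma(A+n)}\prod_i\frac{\Gamma(a+k_i)}{\Gamma(a)}.$$

Put $\Omega(A)=\Gamma(A)K^{-A}\Gamma(A/K)^{-K}$ and $g(t)=\log\Gamma(t)-\log\Gamma(t+a)$. Up to a factor free of $A$, the likelihood is $L_ne^{-Q_n}$ with

$$L_n=\frac{\Omega(A)}{\Omega(A+n)},\qquad Q_n=\sum_i\big(g(k_i)-g(n/K)\big).$$

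We have $\Omega(A)\sim cA^{d/2}$ at infinity and $\Omega(A)=O(A^d)$ at zero. This gives the claims about $L_n$.

From $-\psi''(t)=t^{-2}(1+O(1/t))$ we get

$$g''(t)=\frac{a}{t(t+a)}\big(1+O(1/t)\big).$$

Between $n/K$ and $k_i$ this equals $(K\lambda/n)(1+O(|x|+1/n))$. Integrating once gives (17), since the constant $g'(n/K)$ does not contribute to a gradient on $\mathcal T$. ∎

The lemma defines $\bar\lambda(x)$ for all small $x$, whether or not the $k_i$ are integers. It also gives $Q_n=(1+o(1))\,n\lambda|x|^2/2$ as $x\to0$ and $n\to\infty$. For $d\ge3$ put

$$\Lambda(T)=\frac{\int_0^1t^{d/2-1}e^{-tT/2}\,dt}{\int_0^1t^{d/2-2}e^{-tT/2}\,dt},\qquad \gamma(x)=-n\bar\lambda(x)\,x.$$

**Lemma 4.** *Let $d\ge3$, let the mixture be flat, and let $x=x_n\to0$.*

1. *If $n|x|^2\to T<\infty$, then $\bar\lambda(x)\to\Lambda(T)$.*
2. *If $n|x|^2\to\infty$, then*

$$\gamma(x)=-\frac{d-2+o(1)}{|x|^2}\,x,\qquad \nabla\gamma(x)=-\frac{d-2}{|x|^2}\Big(I-\frac{2xx^{\mathsf T}}{|x|^2}+o(1)\Big).$$

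*Proof:* Put $S=n$ in the first case and $S=|x|^{-2}$ in the second. Then $S\to\infty$, and $S\le n$ eventually. Let $\zeta=n\lambda/S$.

By regular variation, $\rho(\zeta>t)/\rho(A>S)$ tends to $\max(1/t-1,0)$ in the first case and to $1/t$ in the second. So, away from zero, the prior law of $\zeta$ divided by $\rho(A>S)$ converges to $\zeta^{-2}d\zeta$, on $(0,1]$ and on $(0,\infty)$ respectively.

By Lemma 3, the suitably normalized likelihood is asymptotic to $\zeta^{d/2}e^{-\zeta S|x|^2/2}$ on compact sets away from zero. It is bounded everywhere by $C\zeta^{d/2}e^{-\zeta S|x|^2/4}$.

It remains to control small $\zeta$. We always have $\zeta\le A/S$, and $\zeta\le t\le1/2$ implies $A\le2St$. Since $d/2>1$, Karamata's theorem [21] gives

$$\int_0^sA^{d/2}\,d\rho\le Cs^{d/2}\rho(A>s)$$

for large $s$. Therefore

$$\limsup\frac1{\rho(A>S)}\int_{\zeta\le t}\zeta^{d/2}\,d\rho\le Ct^{d/2-1},$$

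which tends to zero with $t$. Thus the posterior of $\zeta$ converges, with all its moments. In the first case its mean tends to $\Lambda(T)$.

In the second case the limit density is proportional to $\zeta^{d/2-2}e^{-\zeta/2}$. This is the $\chi^2_{d-2}$ law, with mean $d-2$ and variance $2(d-2)$. Hence $n\bar\lambda=(d-2+o(1))/|x|^2$. Differentiating the posterior mean and using (17) gives

$$\nabla(n\bar\lambda)=-\operatorname{Cov}(n\lambda,\nabla_xQ_n)=-\frac{2(d-2)x+o(|x|)}{|x|^4}.$$

The formula for $\nabla\gamma$ follows. ∎

### E. Proof of Theorem 2

At distance $O(n^{-1/2})$ from $U$, the prior changes the leading term of the risk. We first check that the change is a decrease.

**Lemma 5.** *Let $\theta\in\mathcal T$, $X=\theta+Z$ and $W=Z-\Lambda(|X|^2)X$. If $q=2$ and $d\ge3$, or if $q=1$ and $d\ge21$, then $\mathbb E\ell(W)<\mathbb E\ell(Z)$.*

*Proof:* The function $\Lambda$ is decreasing. The function $\kappa(T)=T\Lambda(T)$ is the mean of a $\chi^2_{d-2}$ variable conditioned to be at most $T$. It is therefore increasing, with values in $(0,d-2)$. Let $T=|X|^2$.

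For $q=2$ the claim is Baranchik's theorem [22]. Indeed, Gaussian integration by parts gives

$$\mathbb E|W|^2-d=\mathbb E\Big[\frac{\kappa(T)^2-2(d-2)\kappa(T)}T-4\kappa'(T)\Big]<0.$$

For $q=1$ put $T_0=\mathbb ET=d+|\theta|^2$, $\Lambda_0=\Lambda(T_0)$ and $W_0=(1-\Lambda_0)Z-\Lambda_0\theta$. For a standard normal $N$ and $t>0$,

$$\mathbb E|tN+z|\le m_1\Big(t+\frac{z^2}{2t}\Big),$$

because the left side is even in $z$ and has second derivative at most $m_1/t$. Also, $\Lambda_0\le(d-2)/T_0$ implies $\Lambda_0|\theta|^2/(1-\Lambda_0)\le d-2$. Summing over the coordinates gives

$$\mathbb E\ell(W_0)\le m_1\sqrt{Kd}\,\Big(1-\Lambda_0\frac{d+2}{2d}\Big).$$

The two monotonicity properties give $|\Lambda(T)-\Lambda_0|\le\Lambda_0|T-T_0|/T$. By the Cauchy–Schwarz inequality,

$$\mathbb E\ell(W-W_0)\le\sqrt K\,\Lambda_0\sqrt{\operatorname{Var}(T)\,\mathbb E[1/T]}.$$

Here $\operatorname{Var}(T)=2d+4|\theta|^2$. The Poisson mixture representation of the noncentral $\chi^2$ law, together with $t\le e^{t-1}$, gives

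$$\mathbb E[1/T]=\frac12\int_0^1t^{d/2-2}e^{-(1-t)|\theta|^2/2}\,dt\le\frac1{d-4+|\theta|^2}.$$

For $d\ge8$ we thus have $\mathbb E\ell(W-W_0)\le2\sqrt K\Lambda_0$. Since $\mathbb E\ell(Z)=m_1\sqrt{Kd}$,

$$\mathbb E\ell(W)-\mathbb E\ell(Z)\le\sqrt K\,\Lambda_0\Big(2-\frac{m_1(d+2)}{2\sqrt d}\Big).$$

This is negative when $(d+2)^2>8\pi d$, which holds for all $d\ge21$. ∎

*Proof of Theorem 2:* Take any sequence $P_n$. After passing to a subsequence, one of three cases occurs.

*1) $P_n\to P_\infty\ne U$.* For some $\eta>0$ we have $|\hat x|\ge\eta$, except with exponentially small probability. Fix a count vector with this property. For $A>n^{1/4}$ its probability is at most $Ce^{-cn^{1/4}}$, by the sub-Gaussian bounds. For $A$ in a fixed compact subset of $(0,\infty)$ of positive prior mass, its probability is at least $n^{-C}$, by Stirling's formula. Hence $\bar\lambda=O(n^{-3/4})$. By (16), $r_n$ has a limit smaller than $1$.

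*2) $\sqrt n\,x\to\theta\in\mathcal T$.* We have $\sqrt{Kn}(\hat P_B-P)=Z_n-\bar\lambda\sqrt n\,\hat x$. By Lemma 4 this converges in law to $W$. Its moments are bounded, since $0\le\bar\lambda\le1$. By Lemma 5, $r_n$ again has a limit smaller than $1$.

*3) $x\to0$ and $\epsilon:=1/(\sqrt n|x|)\to0$.* Here

$$\sqrt{Kn}\,(\hat P_B-\hat P_{\rm ML})=n^{-1/2}\,\gamma(x+Z_n/\sqrt n).$$

If $|Z_n|\le\epsilon^{-1/2}$, then $|\hat x-x|\le\sqrt\epsilon\,|x|$. Lemma 4 holds along every sequence, so it applies uniformly on the segment from $x$ to $\hat x$. The right side is then

$$\epsilon z+\epsilon^2JZ_n+o(\epsilon^2|Z_n|),\qquad z=|x|\gamma(x),\quad J=|x|^2\nabla\gamma(x).$$

The event $|Z_n|>\epsilon^{-1/2}$ has probability $O(e^{-c/\epsilon})$. On it the left side is at most $1/\epsilon+|Z_n|$ in norm, so this event is negligible.

Thus Lemma 2 applies, with $|z|^2\to(d-2)^2$ and $\operatorname{tr}J\to-(d-2)^2$. It gives

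$$r_n=1-(1+o(1))\,h\Big(\omega^2|x|^2+\frac{(d-2)^2}{n|x|^2}\Big)+o(n^{-1/2}).$$

The bracket is at least $2\omega(d-2)/\sqrt n$, with equality when $|x|^2=(d-2)/(\omega\sqrt n)$. Since $2h=q/d$, comparison with (3) shows that $G_n\to(d-2)/d=G^*$. ∎

### F. Necessity of Flatness

We complete the proof of Theorem 3. Consider an optimal mixture and put $\zeta=\sqrt n\,\lambda$. Then $\beta_n$ is $-\hat y$ times the posterior mean of $\zeta$.

By (4), for every large $n$ there is a sample with $1\le|\hat y|\le2$ and $|\beta_n|\le C$. Let $\mu_n$ be the posterior law of $\zeta$ given that sample. These laws have bounded means. So every subsequence has a further subsequence along which $|\hat y|^2\to s_0\in[1,4]$ and $\mu_n$ converges weakly to a probability measure $\mu$ on $[0,\infty)$.

Now consider any samples with $\hat y\to y$ and $s=|y|^2>s_0$. By Lemma 3, their posterior is $\mu_n$ reweighted by $e^{-\zeta(s-s_0+o(1))/2}$, where the $o(1)$ is uniform in $A$. Hence the posterior mean of $\zeta$ tends to

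$$-2\,\frac{d}{ds}\log F(s),\qquad F(s)=\int e^{-\zeta(s-s_0)/2}\,\mu(d\zeta).$$

The bound (4) supplies uniform integrability. Therefore $b_n(y)\to2y\,(\log F)'(|y|^2)$ on $\{|y|^2>s_0\}$. Comparison with (9) gives $F(s)=(s/s_0)^{-(d-2)/2}$. By uniqueness of Laplace transforms, $\mu$ has a density proportional to $\zeta^{d/2-2}e^{-s_0\zeta/2}$.

On compact subsets of $\{\zeta>0\}$ we have $\zeta=(1+o(1))A/\sqrt n$. There the likelihood defining $\mu_n$ is proportional to $(1+o(1))\zeta^{d/2}e^{-s_0\zeta/2}$. Dividing it out shows that, for $0<t_1<t_2$ and $S=\sqrt n$,

$$\frac{\rho(t_1S<A\le t_2S)}{\rho(S<A\le2S)}\to2\Big(\frac1{t_1}-\frac1{t_2}\Big).$$

The limit does not depend on the subsequence, so it holds along all $n$. It is continuous in $t_1,t_2$, and $\sqrt{n+1}/\sqrt n\to1$, so it also holds for real $S\to\infty$.

In particular, the masses of consecutive dyadic intervals have ratio tending to $1/2$. Summing them gives $\rho(A>S)\sim2\rho(S<A\le2S)$. It follows that $\rho(A>tS)/\rho(A>S)\to1/t$ for every $t>0$, which is (8). ∎
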